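# Fiber selection from a single-mode sketch: a subspace embedding is enough

Claude

*Autonomous unpublished manuscript*

**Abstract.** The RTSMS algorithm computes a Tucker factor by sketching an $n\times N$ unfolding from the left and regressing the unfolding on this sketch at a few selected fibers. We ask whether fibers that represent the sketch well must also represent the tensor well. For general least-squares problems no such implication holds. We prove that it does hold here, once the Gaussian sketch has $k\gtrsim\log N$ rows. With probability $1-Ce^{-ck}$, every choice of fibers and weights is quasi-optimal up to a condition number that can be computed from the sketch. If that condition number tends to one and $k\gg\log^3N$, the loss due to sampling is a vanishing fraction of the optimal error. The threshold $\log N$ and our spectral-norm bound are sharp. We also show that the unweighted sampling used in RTSMS can miss the dominant part of a nearly rank-one tensor.

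## 1. Introduction

A Tucker decomposition approximates a tensor $\mathcal A\in\mathbb R^{n_1\times\cdots\times n_d}$ by $\mathcal C\times_1F_1\cdots\times_dF_d$, with a small core $\mathcal C$ and tall factors $F_i$. The RTSMS algorithm of Hashemi and Nakatsukasa [17] obtains each factor from an unfolding $A\in\mathbb R^{n\times N}$, where $N$ can be as large as $n^{d-1}$. It forms $\Omega A$ for a Gaussian $\Omega\in\mathbb R^{k\times n}$, selects $s$ fibers (columns) with a matrix $S\in\mathbb R^{s\times N}$, and solves

$$\min_{F\in\mathbb R^{n\times k}}\|(F\,\Omega A-A)S^T\|_F. \tag{1.1}$$

The fibers are chosen from the leverage scores of an orthonormal basis $Q$ for the row space of $\Omega A$. The right-hand side $A$ is not inspected.

The analysis of this selection in [17] treats (1.1) as a general least-squares (LS) problem, and bounds the loss of accuracy by $\|S\|_2/\sigma_{\min}(SQ)$. This is of size $\sqrt{N/s}$ even in benign cases, and a footnote there remarks that it is usually pessimistic by about $\sqrt N$.

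Problem (1.1) is special, however: its coefficient matrix consists of random combinations of its own right-hand sides. This suggests a question that we have not seen asked.

> If a set of fibers is good for the sketch $\Omega A$, must it be good for $A$, however it was chosen?

In this paper we show that the answer is yes when $k\gtrsim\log N$, and no when $k=o(\log N)$. In the first case $\|S\|_2$ can be replaced by $\|SQ\|_2$, with the best rank-$r$ error for $r\le 2k/3$ as the benchmark. The loss is then governed by the condition number $\kappa(SQ)$, simultaneously for all $S$. The fibers may be chosen deterministically, by trial and error, or by an adversary who knows both $A$ and $\Omega$. The usual theory of sketched LS needs two conditions, a subspace embedding and a small cross term with the residual. Our main result says that in (1.1) the first implies the second.

Section 2 collects preliminaries and Section 3 reviews existing bounds. Section 4 proves the main theorem and derives selection rules from it. Section 5 gives examples that establish sharpness and show what can go wrong when $\kappa(SQ)$ is not controlled. We work in exact arithmetic throughout.

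## 2. Preliminaries

**Notation.** We write $L=\ln(2N)$. The letters $C,c$ denote positive absolute constants that may change between occurrences. Gaussian matrices have independent $N(0,1)$ entries. A best rank-$r$ approximation of $A$ is $[A]_r$, and $\tau_r=\|A-[A]_r\|_F$.

### 2.1. The subsampled problem

We assume $\operatorname{rank}A>k$, since otherwise the sketch captures the row space of $A$ almost surely and there is no error. For $0\le t\le k$, let the first $t$ columns $Q_t$ of $Q\in\mathbb R^{N\times k}$ span the first $t$ rows of $\Omega A$. Put

$$E_t=A(I-Q_tQ_t^T),\qquad E=E_k .$$

Thus $E_t$ is the randomized SVD residual for $t$ sketch rows, and $E$ is the residual of (1.1) without subsampling.

A *sampling matrix* $S$ has $N$ columns, any number of rows, and at most one nonzero entry in each row. Then $W=S^TS=\operatorname{diag}(w_j)$ is diagonal. We call $S$ *admissible* if $SQ$ has full column rank, and write $\kappa=\kappa(SQ)=\|SQ\|_2/\sigma_{\min}(SQ)$. For admissible $S$, the solution of (1.1) gives

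$$\hat A_S=F\Omega A=AS^T(Q^TS^T)^\dagger Q^T=AWQ(Q^TWQ)^{-1}Q^T .$$

The map $Y\mapsto YS^T(Q^TS^T)^\dagger Q^T$ fixes every matrix whose rows lie in $\operatorname{range}(Q)$. Hence $A-\hat A_S=E_t-E_tS^T(Q^TS^T)^\dagger Q^T$ for each $t$. In the spectral and Frobenius norms this gives

$$\|A-\hat A_S\|\le\|E_t\|+\frac{\|E_tS^T\|}{\sigma_{\min}(SQ)}. \tag{2.1}$$

Taking $t=k$ and using $EQ=0$, we also get

$$\|A-\hat A_S\|_F^2=\|E\|_F^2+\|EWQ(Q^TWQ)^{-1}\|_F^2 . \tag{2.2}$$

### 2.2. Gaussian estimates

Let $\Gamma$ be a Gaussian matrix with $p$ rows, let $B$ be fixed, and let $u>0$. We use the following published results.

**(G1)** [16, Props. 10.1, 10.3] Each of the bounds

$$\|\Gamma B\|_F\le\sqrt p\|B\|_F+u\|B\|_2,\qquad \|\Gamma B\|_2\le\|B\|_F+(\sqrt p+u)\|B\|_2$$

fails with probability at most $e^{-u^2/2}$.

**(G2)** For $0<\beta\le1$, the Chernoff bound gives $\mathbb P(\chi^2_p\le\beta p)\le(e\beta)^{p/2}$. Moreover [20, Lem. 1], except with probability $e^{-u}$,

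$$\|\Gamma B\|_F^2\ge p\|B\|_F^2-2\sqrt{pu}\,\|BB^T\|_F .$$

**(G3)** [15] Let $T$ be a closed subset of the unit sphere and $w(T)=\mathbb E\sup_{x\in T}g^Tx$ for a Gaussian vector $g$. Except with probability $e^{-u^2/2}$,

$$\min_{x\in T}\|\Gamma x\|_2\ge \frac{p}{\sqrt{p+1}}-w(T)-u .$$

**(G4)** Let $G$ be $k\times s$ Gaussian with $s\ge k$. Its singular values are within $\sqrt k+u$ of $\sqrt s$, except with probability $2e^{-u^2/2}$ [10]. If $q=s-k\ge4$ and $u\ge1$, then $\mathbb P\big(\|G^\dagger\|_2\ge eu\sqrt s/(q+1)\big)\le u^{-(q+1)}$ [16, Prop. 10.4].

**(G5)** [16, Cor. 10.9] For $\rho\ge2$ and $q\ge4$ with $\rho+q\le k$, except with probability $6e^{-q}$,

$$\|E_{\rho+q}\|_2\le C\sqrt{1+\rho/q}\,\big(\sigma_{\rho+1}(A)+\tau_\rho/\sqrt q\big).$$

## 3. Existing bounds for subsampled least squares

### 3.1. Bounds valid for every selection

The estimate in [17, Prop. 4.2] is

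$$\|A-\hat A_S\|_F\le\frac{\|S\|_2}{\sigma_{\min}(SQ)}\,\|E\|_F . \tag{3.1}$$

The same factor appears in the analysis of DEIM [5] and of pivoting on a sketch [12]. Subset selection methods aim to make it small; see [27] and the recent work [18].

This approach has a floor. If all rows of $Q$ have the same norm, then $k\sigma_{\min}^2(SQ)\le\|SQ\|_F^2\le(k/N)\,s\|S\|_2^2$, so the factor is at least $\sqrt{N/s}$. For general LS problems the loss is real: no deterministic selection that ignores the right-hand side can avoid it [3].

### 3.2. Bounds for particular selections

The cross term $EWQ$ in (2.2) can be controlled by randomizing $S$. Examples are rescaled leverage score sampling [13], randomized sparsification [6] and adaptive randomized pivoting [9]. These bound the cross term in expectation and then apply Markov's inequality. The slow decay of the resulting failure probability is a concern raised in [17]. Sharp results for oblivious sketches are given in [14].

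Alternatively, the selection can use information about the right-hand side, as in [3, 7, 8, 22]. Three works are closest to ours:

- Boutsidis and Woodruff [4] pass a sketch of the residual to a deterministic sparsification routine.
- Cohen, Musco and Musco [7] sample by ridge leverage scores, which account for the residual.
- Dereziński, Liang, Liao and Mahoney [11] show that $\mathbb E\,QQ^T$ is close to the matrix whose diagonal contains those scores.

The selection guarantees in this subsection each concern a prescribed rule. Ours holds for all sampling matrices at once.

## 4. A bound for all selections

**Theorem 4.1.** *There are absolute constants $C_0,C,c>0$ with the following property. Let $r\le 2k/3$ and $k\ge C_0L$. With probability at least $1-Ce^{-ck}$ over $\Omega$, every admissible sampling matrix $S$ satisfies*

$$\|A-\hat A_S\|_F^2\le\|E\|_F^2+C\Big((\kappa-1)^2+\min\Big\{1,\frac{L}{k^{1/3}}\Big\}\Big)\tau_r^2, \tag{4.1}$$

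$$\|A-\hat A_S\|_2\le C\kappa\sqrt{L/k}\;\tau_r . \tag{4.2}$$

*On the same event $\|E\|_F\le C\tau_r$, and so $\|A-\hat A_S\|_F\le C\kappa\,\tau_r$.*

The condition $r\le2k/3$ is met by the choice $k\approx1.5r$ made in RTSMS.

The benchmark $\tau_r$ cannot be replaced by $\|E\|_F$. Indeed, let $[Q_*,b]$ have orthonormal columns and take $A=\operatorname{diag}(I_k,\eta)[Q_*,b]^T$. As $\eta\to0$, the ratio $\|A-\hat A_S\|_F/\|E\|_F$ tends to that of the arbitrary LS problem with data $(Q_*,b)$.

The proof rests on one observation. Let $\Gamma$ be the last $p$ rows of $\Omega$ and let $B=E_{k-p}$, with columns $b_j$. Then $\Gamma$ is independent of $B$, and the rows of $\Gamma B=\Gamma A-\Gamma AQ_{k-p}Q_{k-p}^T$ lie in $\operatorname{range}(Q)$. Therefore, in both norms,

$$\|\Gamma BS^T\|\le\|\Gamma B\|\,\|SQ\|_2\qquad\text{for every }S. \tag{4.3}$$

So any selection that is bounded on the sketch is bounded on a Gaussian sample of the residual. Such samples are a familiar way to estimate errors [16, §4.3]. The task here is to remove $\Gamma$ uniformly in $S$, although $S$ may depend on $\Gamma$.

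### 4.1. The Frobenius norm

The first step is elementary and applies to any amount of oversampling.

**Proposition 4.2.** *Let $1\le p\le k$, $0<\delta<1$, $B=E_{k-p}$ and*

$$\gamma=\sqrt e\,\Big(1+\sqrt{2\ln(1/\delta)/p}\Big)(N/\delta)^{1/p}.$$

*With probability at least $1-2\delta$, every sampling matrix satisfies*

$$\|BS^T\|_F\le\gamma\|B\|_F\|SQ\|_2 . \tag{4.4}$$

*On this event $\|A-\hat A_S\|_F\le(1+\gamma\kappa)\|E_{k-p}\|_F$ for all admissible $S$. If $p\ge\ln(N/\delta)$, then $\gamma<11$.*

*Proof.* Condition on the first $k-p$ rows of $\Omega$, and put $\beta=e^{-1}(\delta/N)^{2/p}$. By (G2) and a union bound, $\|\Gamma b_j\|_2^2\ge\beta p\|b_j\|_2^2$ for all $j$, except with probability $\delta$. Multiplying by $w_j$ and summing gives $\|BS^T\|_F\le\|\Gamma BS^T\|_F/\sqrt{\beta p}$.

Now apply (4.3), and (G1) with $u=\sqrt{2\ln(1/\delta)}$, to obtain (4.4). The error bound follows from (2.1). $\square$

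### 4.2. The spectral norm

A union bound over columns no longer suffices. We use the restricted eigenvalue argument of sparse recovery; compare [24].

**Lemma 4.3.** *Let $2\ln N\le p\le k$ and $B=E_{k-p}$. With probability at least $1-4e^{-p/32}$, every sampling matrix satisfies*

$$\|BS^T\|_F\le9\|B\|_F\|SQ\|_2,\qquad \|BS^T\|_2\le\Big(10\|B\|_2+51\sqrt{L/p}\,\|B\|_F\Big)\|SQ\|_2 .$$

*Proof.* The first bound is (4.4) with $\delta=e^{-p/2}$.

For the second, condition on the first $k-p$ rows. Let $T$ be the set of unit vectors in $\sqrt{p/(32L)}\cdot\operatorname{conv}\{\pm b_j/\|b_j\|_2:b_j\ne0\}$. The expected maximum of $2N$ standard normal variables is at most $\sqrt{2L}$, so $w(T)\le\sqrt p/4$. By (G3) with $u=\sqrt p/4$, we have $\|\Gamma x\|_2\ge\sqrt p/5$ on $T$, except with probability $e^{-p/32}$. By homogeneity, for all $z\in\mathbb R^N$,

$$\|Bz\|_2\le\max\Big\{\frac5{\sqrt p}\|\Gamma Bz\|_2,\ \sqrt{32L/p}\,\sum_j|z_j|\,\|b_j\|_2\Big\}.$$

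Take $z=S^Ty$ with $\|y\|_2=1$. Each row of $S$ has at most one nonzero entry, so the Cauchy–Schwarz inequality gives $\sum_j|z_j|\|b_j\|_2\le\|BS^T\|_F$, which we have already bounded. By (4.3) and (G1) with $u=\sqrt p$,

$$\|\Gamma Bz\|_2\le\big(\|B\|_F+2\sqrt p\|B\|_2\big)\|SQ\|_2 .$$

Substituting these two estimates proves the claim. $\square$

### 4.3. The cross term

To obtain (4.1) we must show that $\Gamma$ cannot annihilate a large cross term, whatever the weights. The next lemma does this by Maurey's empirical method [23]. Related bounds for suprema of Gaussian quadratic forms are obtained by chaining in [19]. We need only a lower tail, so a fourth moment is enough.

**Lemma 4.4.** *Fix $B\in\mathbb R^{n\times N}$ with $N\ge2$, a matrix $V$ with $N$ rows and at most $k$ columns, a number $K\ge1$ and an integer $m\ge k$. Let $\Gamma$ be $p\times n$ Gaussian. With probability at least $1-e^{-mL}$, every diagonal $W\succeq0$ such that*

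$$\operatorname{tr}(BWB^T)\le Kk,\quad\|BWB^T\|_2\le KL,\quad\|V^TWV\|_2\le K,\quad\|\Gamma BW^{1/2}\|_F^2\le Kpk$$

*satisfies*

$$\|BWV\|_F^2\le\frac2p\|\Gamma BWV\|_F^2+C_K\Big(\frac{k^2}m+\frac{mL^2}p\Big),$$

*where $C_K$ depends only on $K$.*

*Proof.* Let $v_j^T$ be the rows of $V$, and put $\nu_j=\|b_j\|_2^2+\|v_j\|_2^2$ and $Z=2Kk$. Define $\Xi_j=Zb_jv_j^T/\nu_j$, with $\Xi_j=0$ if $\nu_j=0$, and set $\Xi_0=0$. Then $\|\Xi_j\|_F\le Z/2$.

Let $\mathcal N$ be the set of averages of $m$ of these matrices, with repetition allowed. It does not depend on $W$ or $\Gamma$, and $|\mathcal N|\le(N+1)^m\le e^{mL}$. By (G2) with $u=2mL$, except with probability $e^{-mL}$,

$$p\|Y\|_F^2\le\|\Gamma Y\|_F^2+2\sqrt{2pmL}\,\|Y\|_{S_4}^2\qquad\text{for all }Y\in\mathcal N. \tag{4.5}$$

Here $\|Y\|_{S_4}=\|YY^T\|_F^{1/2}$ is the Schatten 4-norm.

Fix such a $\Gamma$ and any $W$ as in the statement, and put $X=BWV$. Since $\sum_jw_j\nu_j\le Z$, we can let $\Xi$ equal $\Xi_j$ with probability $w_j\nu_j/Z$, and $\Xi_0$ otherwise. Then $\mathbb E\,\Xi=X$. Let $Y\in\mathcal N$ be the average of $m$ independent copies of $\Xi$. All expectations below are over these copies.

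We have $\mathbb E\|Y\|_F^2\ge\|X\|_F^2$ and

$$\mathbb E\|\Gamma Y\|_F^2\le\|\Gamma X\|_F^2+\frac Zm\sum_jw_j\|\Gamma b_j\|_2^2\le\|\Gamma X\|_F^2+\frac{2K^2pk^2}m . \tag{4.6}$$

To estimate the Schatten norm, let $\Theta=\Xi-X$, so that $\|\Theta\|_F\le Z$. Expand $m^4\,\mathbb E\|Y-X\|_{S_4}^4$ as a sum of terms $\mathbb E\operatorname{tr}(\Theta_a\Theta_b^T\Theta_c\Theta_d^T)$ in the independent copies. Only terms whose indices are all equal, or equal in pairs, can be nonzero. For the crossing pairing we use

$$\mathbb E\operatorname{tr}\big((\Theta_1\Theta_2^T)^2\big)\le\mathbb E\|\Theta_1\Theta_2^T\|_F^2=\|\mathbb E\,\Theta^T\Theta\|_F^2 .$$

Therefore

$$m^4\,\mathbb E\|Y-X\|_{S_4}^4\le mZ^4+m^2\big(\|\mathbb E\,\Theta\Theta^T\|_F^2+2\|\mathbb E\,\Theta^T\Theta\|_F^2\big).$$

Now $\mathbb E\,\Theta\Theta^T\preceq\mathbb E\,\Xi\Xi^T\preceq Z\,BWB^T$, and likewise $\mathbb E\,\Theta^T\Theta\preceq Z\,V^TWV$. By hypothesis, both $\|BWB^T\|_F^2$ and $\|V^TWV\|_F^2$ are at most $K^2kL$. Since $m\ge k$, we obtain $\mathbb E\|Y-X\|_{S_4}^4\le28K^4k^3L/m^2$.

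Also $\|X\|_{S_4}^2\le\|X\|_2\|X\|_F\le K\sqrt L\|X\|_F$. Hence

$$\mathbb E\|Y\|_{S_4}^2\le C_K\sqrt L\,\big(\|X\|_F+k^{3/2}/m\big). \tag{4.7}$$

Average (4.5) over $Y$, insert (4.6) and (4.7), and divide by $p$:

$$\|X\|_F^2\le\frac{\|\Gamma X\|_F^2}p+C_K\frac{k^2}m+C_K\sqrt{\frac{mL^2}p}\,\Big(\|X\|_F+\frac{k^{3/2}}m\Big).$$

The claim follows from the arithmetic–geometric mean inequality and $k^3/m^2\le k^2/m$. $\square$

*Proof of Theorem 4.1.* Scale $A$ so that $\tau_r^2=k$. By increasing $C_0$ we may assume that $k$ is large.

*Step 1: bounds on the sampled residuals.* Put $k_1=\lfloor5k/6\rfloor$ and $\rho=\lfloor3k/4\rfloor$. Then $\sigma_{\rho+1}^2(A)\le\tau_r^2/(\rho+1-r)\le12$. By (G5), $\|E_{k_1}\|_2\le C$ except with probability $Ce^{-ck}$. Splitting $A$ into $[A]_r$ and the remainder then gives

$$\|E_{k_1}\|_F\le\sqrt r\|E_{k_1}\|_2+\tau_r\le C\sqrt k .$$

Apply Lemma 4.3 with $p=k-k_1\ge k/6$. For $k_1\le t\le k$ we have $E_t=E_{k_1}(I-Q_tQ_t^T)$, so in both norms $\|E_tS^T\|\le\|E_{k_1}S^T\|+\|E_{k_1}\|\|SQ\|_2$. Thus, except with probability $Ce^{-ck}$, all such $t$ and all $S$ satisfy

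$$\begin{aligned}\|E_t\|_2&\le C,&\quad\|E_tS^T\|_2&\le C\sqrt L\,\|SQ\|_2,\\ \|E_t\|_F&\le C\sqrt k,&\quad\|E_tS^T\|_F&\le C\sqrt k\,\|SQ\|_2 .\end{aligned} \tag{4.8}$$

With (2.1) this proves (4.2). It also bounds the last term of (2.2) by $C\kappa^2k$, which proves (4.1) whenever $\kappa\ge2$ or $L\ge k^{1/3}$.

*Step 2: nearly isometric selections.* Suppose $L<k^{1/3}$. Put $p=\lceil k^{2/3}\rceil\le k-k_1$ and $m=\lceil k^{4/3}/L\rceil\ge k$. Let $\Gamma$ be the last $p$ rows of $\Omega$, let $B=E_{k-p}$, and write $Q=[V,V']$ with $V=Q_{k-p}$.

Conditionally on the first $k-p$ rows, $B$ and $V$ are fixed and $\Gamma$ is Gaussian. Outside a further event of probability $2e^{-k}$, the conclusion of Lemma 4.4 holds, for a large absolute constant $K$, and (G1) gives $\|\Gamma B\|_F\le\sqrt p\|B\|_F+\sqrt{2k}\|B\|_2$. By (4.8), the latter is at most $C\sqrt{pk}$.

Take any $S$ with $\kappa<2$. Scaling $S$ does not change $\hat A_S$, so we may assume

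$$I\preceq Q^TWQ\preceq(1+\epsilon)I,\qquad\epsilon=\kappa^2-1\le3(\kappa-1).$$

In particular $\|V'^TWV\|_2\le\epsilon$. Since $\Gamma B=\Gamma BV'V'^T$,

$$\|\Gamma BWV\|_F\le\epsilon\|\Gamma B\|_F\le C\epsilon\sqrt{pk}.$$

The hypotheses of Lemma 4.4 hold by (4.8) and (4.3). With our choice of $p$ and $m$, the lemma gives

$$\|BWV\|_F^2\le C(\epsilon^2k+k^{2/3}L).$$

Since $E=B-BV'V'^T$, we have $\|EWV\|_F\le\|BWV\|_F+\epsilon\|B\|_F$. The remaining $p$ columns of $EWQ$ are controlled by the spectral bound in (4.8):

$$\|EWV'\|_F^2\le p\,\|ES^T\|_2^2\|SQ\|_2^2\le CpL .$$

Altogether $\|EWQ\|_F^2\le C(\epsilon^2+Lk^{-1/3})\,k$. As $\|(Q^TWQ)^{-1}\|_2\le1$, identity (2.2) gives (4.1). $\square$

### 4.4. Consequences for fiber selection

Computing $Q$ takes $O(Nk^2)$ operations, less than the $O(nNk)$ needed for the sketch. After that, $\kappa(SQ)$ can be evaluated for any candidate $S$ without accessing the tensor. Theorem 4.1 therefore justifies the following step.

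> **Algorithm 4.1.** One RTSMS step with a certified selection.
>
> 1. With $k\ge\max\{1.5r,\,C_0L\}$, compute $\Omega A$ and $Q$.
> 2. Using only $Q$, find a sampling matrix $S$ with small $\kappa(SQ)$.
> 3. Read the selected fibers and return $F=AS^T(\Omega AS^T)^\dagger$.

**Deterministic selection.** For $s>k$, the method of Batson, Spielman and Srivastava [1] finds $s$ weighted rows with $\kappa\le(\sqrt s+\sqrt k)/(\sqrt s-\sqrt k)$. Thus $4k$ fibers give a constant-factor error. For $s\ge4k$, (4.1) becomes

$$\|A-\hat A_S\|_F^2\le\|E\|_F^2+C\big(k/s+\min\{1,Lk^{-1/3}\}\big)\tau_r^2 .$$

The rate $k/s$ is that of an independent Gaussian $S$. Here it is achieved, up to the additive term, by a deterministic rule that never sees the right-hand side. For general LS problems this is impossible (Section 3.1).

**Leverage score sampling.** Let $q_j^T$ be the rows of $Q$. Draw $s$ indices independently with probabilities $\|q_j\|_2^2/k$, and give them weights $w_j=k/(s\|q_j\|_2^2)$. The matrix Chernoff bound [25] yields $\kappa^2\le3$ except with probability $2ke^{-s/(10k)}$. Hence $\|A-\hat A_S\|_F\le C\tau_r$ fails with probability at most $Ce^{-ck}+2ke^{-s/(10k)}$.

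Rescaled sampling therefore has the exponentially small failure probability sought in [17]. One may also redraw until $\kappa$ is acceptable, since the theorem covers all $S$.

**Pivoting and unweighted samples.** For any pivoting rule, and for each unweighted sample in RTSMS, $\kappa(SQ)$ is an a posteriori certificate for the solution of (1.1). When the leverage scores are equal and $SQ$ is well conditioned, it is $O(1)$, while the factor in (3.1) is at least $\sqrt{N/s}$. This accounts for the overestimate noted in [17].

The spectral bound also controls truncation to the target rank.

**Corollary 4.5.** *On the event of Theorem 4.1, every admissible $S$ satisfies*

$$\|A-[\hat A_S]_r\|_F\le\big(1+C\kappa\sqrt{rL/k}\big)\tau_r .$$

*Proof.* Put $\Delta=\hat A_S-A$ and $\eta=\|A-[\hat A_S]_r\|_F$. Expanding $\|\hat A_S-[\hat A_S]_r\|_F^2\le\|\hat A_S-[A]_r\|_F^2$ gives

$$\eta^2-\tau_r^2\le2\langle\Delta,[\hat A_S]_r-[A]_r\rangle\le2\sqrt{2r}\,\|\Delta\|_2(\eta+\tau_r).$$

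Divide by $\eta+\tau_r$ and use (4.2). $\square$

**Tucker decompositions.** The parallel variant in [17] computes each $F_i$ from the unfolding $A_{(i)}$ and projects $\mathcal A$ orthogonally onto the ranges of the $F_i$. Its squared error is at most $\sum_i\|A_{(i)}-F_i\Omega_iA_{(i)}\|_F^2$. If each mode satisfies the hypotheses of Theorem 4.1, with sketch size $k_i$, then with probability at least $1-C\sum_ie^{-ck_i}$ all admissible selections give

$$\|\mathcal A-\hat{\mathcal A}\|_F\le C\Big(\sum_i\kappa_i^2\Big)^{1/2}\|\mathcal A-\mathcal A_{\rm opt}\|_F .$$

Here $\mathcal A_{\rm opt}$ is a best approximation of multilinear rank $(r_1,\dots,r_d)$. In the sequential algorithm the theorem applies to each step, conditionally on the earlier ones. We do not study how those step errors accumulate.

## 5. Examples

The first two examples show that the dependence on $N$ is necessary. The third concerns RTSMS itself.

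**Example 5.1 (the threshold $k\asymp\log N$).** *Let $A=I_N$ with $N\ge C^k$. With probability at least $0.9$, some sampling matrix has $\kappa\le C$ and $\|A-\hat A_S\|_F\ge cN^{1/k}\|A\|_F$.*

*Proof.* Let $g_j$ be the columns of $\Omega$, and let $J$ index the $k$ shortest. Considering the cube $[-\sqrt\beta,\sqrt\beta]^k$ shows that $\mathbb P(\|g_j\|_2^2\le\beta k)\ge(\beta/5)^{k/2}$ for $\beta\le1$. Take $\beta=5(100k/N)^{2/k}\le CN^{-2/k}$. With probability at least $0.9$, the following three statements hold:

- $\|g_j\|_2^2\le\beta k$ for all $j\in J$, by Chebyshev's inequality.
- The eigenvalues of $\Omega\Omega^T$ lie in $[N/2,2N]$, by (G4).
- The matrix $[g_j/\|g_j\|_2]_{j\in J}$ has norm at most $C$. Its columns are independent and uniform on the sphere, because directions are independent of lengths, so [26, Thm. 4.6.1] applies.

Put $W=I+\sum_{j\in J}(N/\|g_j\|_2^2)e_je_j^T$. We may take $Q=\Omega^T(\Omega\Omega^T)^{-1/2}$, and then $I\preceq Q^TWQ\preceq CI$. Moreover,

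$$\|\hat A_S\|_F^2\ge c\|WQ\|_F^2\ge c\sum_{j\in J}\frac{N}{2\|g_j\|_2^2}\ge\frac{cN}{2\beta}.$$

Finally, $\operatorname{tr}\hat A_S=k$, so $\|A-\hat A_S\|_F^2=N-2k+\|\hat A_S\|_F^2\ge\|\hat A_S\|_F^2$. $\square$

Thus Theorem 4.1 fails when $k=o(\log N)$. The exponent $1/p$ in Proposition 4.2 is attained at $p=k$.

**Example 5.2 (the factor $\sqrt{\log N}$).** *Let $N\ge\max\{k^6,C\}$. There is a matrix $A\in\mathbb R^{(k+1)\times N}$ for which, with probability at least $1/2$, some unweighted $S$ has $\kappa\le1+C/\sqrt k$ and*

$$\|A-\hat A_S\|_2\ge\|AQQ^T-\hat A_S\|_2\ge c\sqrt{L/k}\,\|A\|_F .$$

*Proof.* The first inequality holds because $(A-\hat A_S)QQ^T=AQQ^T-\hat A_S$. For the second, take $A$ Gaussian and independent of $\Omega$; averaging then provides a fixed $A$.

After rotating $\mathbb R^{k+1}$, we may assume that $\ker\Omega$ is spanned by $e_{k+1}$. Let $A_1$ be the first $k$ rows of $A$ and $a^T$ the last. The sketch has the same row space as $A_1$. The last row of $\hat A_S$ is $x^TA_1$, where $x=(A_1WA_1^T)^{-1}A_1Wa$.

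The variables $\xi_j=a_j\operatorname{sign}((A_1)_{1j})$ are standard normal and independent of each other and of $A_1$. Select the columns with $\xi_j\ge\sqrt{\ln N}$. With probability tending to one as $N\to\infty$, there are $s\ge N^{1/3}\ge k^2$ of them.

Given $\xi$, both $A_1S^T$ and $A_1$ are Gaussian. Hence, with probability at least $0.9$, (G4) gives $\kappa\le1+C\sqrt{k/s}$, $\|A_1WA_1^T\|_2\le2s$ and $\sigma_{\min}(A_1)\ge\sqrt N/2$. With probability tending to one, we also have $\|a\|_2\le2\sqrt N$, $\|A\|_F\le2\sqrt{kN}$ and

$$e_1^TA_1Wa=\sum_{j\text{ selected}}|(A_1)_{1j}|\,\xi_j\ge\tfrac12s\sqrt{\ln N}.$$

Then $\|x\|_2\ge\sqrt{\ln N}/4$, and $\|x^TA_1-a^TQQ^T\|_2\ge\sqrt N(\sqrt{\ln N}/8-2)$. $\square$

Thus (4.2) is sharp up to its constant. The example also shows that the additive term in (4.1) cannot be of smaller order than $L/k$. We do not know its optimal order between $L/k$ and $L/k^{1/3}$.

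Unweighted selection is known to have drawbacks for general LS problems [2, 21]. The last example shows that it can also fail in (1.1), despite the regularization and refinement used in RTSMS.

**Example 5.3 (unweighted sampling in RTSMS).** *Let $k\ge C$, $n_1\ge Ck$ and $N=n_2\cdots n_d\ge Ck^2$. There is a tensor $\mathcal A$ within distance $CkN^{-1/2}\|\mathcal A\|_F$ of a rank-one tensor with the following property. Run fixed-rank RTSMS, starting with mode 1, with $k$ sketch rows, $s=16k$ fibers per sample, any Tikhonov parameter $\lambda\ge0$, and one refinement step. Except with probability $Ce^{-ck}$,*

$$\|\mathcal A-\hat{\mathcal A}\|_F\ge\tfrac12\|\mathcal A\|_F .$$

*This holds with exact leverage scores. It also holds with the estimates of [17, Alg. 4.2], provided the preconditioned sketch used there has condition number at most $10$.*

*Proof.* Let $h=C_1k$, with $C_1$ a large integer. The mode-1 unfolding $A$ has columns $e_1,\dots,e_h$, which we call outliers, followed by $N-h$ copies of $\alpha u$. Here $u=e_{h+1}$, and $\alpha\le1$ is chosen below. The tensor is within $\sqrt{2h}$ of $\alpha\,u\circ\mathbf 1\circ\cdots\circ\mathbf 1$.

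Write $\Omega_H$ for the columns of $\Omega$ indexed by $H$. Apply (G4) and union bounds, using $\binom{h}{t}\le(eh/t)^t$, choosing first $C_1$ large and then $c_1$ small. Except with probability $Ce^{-ck}$:

- $\sigma_{\min}^2(\Omega_{\{1,\dots,h\}})\ge h/4$ and $\|\Omega_{\{1,\dots,h+1\}}\|_2\le3\sqrt h$.
- $\|\Omega_H\|_2^2\le h/16$ for every set $H$ of at most $s$ outliers.
- $\sigma_{\min}^2(\Omega_H)\ge\mu:=c_1k$ for every set $H$ of $4k$ outliers.

*The samples contain many outliers.* The scores have the form $q_j^T\Theta q_j$, with total $\operatorname{tr}\Theta$. For exact scores $\Theta=I$. For the estimates $\Theta=UGG^TU^T$, where $\kappa(U)\le10$ and $G$ is an independent $k\times5$ Gaussian matrix.

The identical columns have total leverage at most one. Their share of the total score is therefore at most $1/k$ in the first case. In the second it is at most $100\|G^Ty\|_2^2/\|G\|_F^2$, for a unit vector $y$ independent of $G$. In both cases the share is at most $1/4$, except with probability $Ce^{-ck}$.

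Any $s$ outliers carry a share of at most $(h/16)/(h/4)=1/4$. Hence each draw without replacement is an outlier with conditional probability at least $1/2$. Both samples $S_1,S_2$ thus contain at least $4k$ outliers, except with probability $2e^{-s/8}$.

*The computed factor misses $u$.* Put $A_i=AS_i^T$, $M_i=\Omega A_i$ and $K_i=M_iM_i^T\succeq\mu I$. The regularized solution and its refinement are

$$F^{(1)}=A_1M_1^T(K_1+\lambda I)^{-1},\qquad F=(A_2M_2^T+\lambda F^{(1)})(K_2+\lambda I)^{-1}.$$

It follows that $\Omega F=I-\lambda^2(K_1+\lambda I)^{-1}(K_2+\lambda I)^{-1}$. With $\theta=\lambda/(\mu+\lambda)$, this gives $\sigma_{\min}(\Omega F)\ge1-\theta^2$.

Also $\|u^TA_iM_i^T\|_2\le\zeta:=3s\alpha^2\sqrt h$, so $\|u^TF\|_2\le(\zeta/\mu)(1-\theta^2)$. The range of $F$ lies in $\operatorname{span}\{e_1,\dots,e_{h+1}\}$. Therefore, for every $y$,

$$|u^TFy|\le\frac\zeta\mu\|\Omega Fy\|_2\le\frac{144\,\alpha^2h}{c_1}\|Fy\|_2 .$$

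Choose $\alpha^2=c_1/(288h)$. Then $u$ is at distance at least $\sqrt3/2$ from $\operatorname{range}(F)$. All mode-1 fibers of $\hat{\mathcal A}$ lie in this range, so

$$\|\mathcal A-\hat{\mathcal A}\|_F^2\ge\tfrac34(N-h)\alpha^2 .$$

For $N\ge Ck^2$ we have $\|\mathcal A\|_F^2=h+(N-h)\alpha^2\le\frac32(N-h)\alpha^2$ and $\|\mathcal A\|_F^2\ge cN/k$. Both claims follow. $\square$

On the same tensor, and with $k\ge C_0L$, Algorithm 4.1 with $4k$ deterministically chosen weighted fibers approximates the unfolding to relative error $O(k/\sqrt N)$.
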